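# A Short Proof That Almost-Sure Reachability in Multi-Environment MDPs Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-environment MDP (MEMDP) is a finite family of MDPs with common states and actions. Van der Vegt, Jansen and Junges proved that it is PSPACE-complete to decide whether one policy reaches a target set almost surely in every member of an explicitly given family. We give a short, elementary proof. Earlier upper bounds split the problem by sets of environments and solve each part with a separate algorithm. We show that this splitting is unnecessary: with states $S$ and environments $I$, the standard elimination of losing beliefs, run on all beliefs at once, stops after at most $|S|\cdot|I|$ rounds. A single recursion therefore evaluates it in polynomial space. A compact form of the known reduction yields both the hardness result and the known exponential lower bound on memory.

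## 1 Introduction

In a Markov decision process (MDP), an agent picks actions whose outcomes follow known probability distributions. A multi-environment MDP (MEMDP) [10] describes an agent who knows only a finite list of candidates for these distributions. One candidate, the *environment*, governs the entire run. The agent sees the states but is not told the environment. The basic qualitative question is:

> *Does some policy reach the target with probability one, whichever environment is in force?*

Van der Vegt, Jansen and Junges [13] showed that this question is PSPACE-complete and that winning policies may need exponential memory. This paper gives a simpler proof of both results.

*Our approach.* We work in the graph of pairs $\langle s,J\rangle$, where $s$ is a state and $J$ is the set of environments not yet ruled out. The winning pairs are found by a familiar elimination. Each round forbids the actions that may lead to a removed pair. It then removes the pairs from which some environment has no remaining path to the target.

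The graph is exponentially large, so counting its nodes gives only an exponential bound on the number of rounds. However, *a pair removed in round $k+1$ can reach a pair removed in round $k$*. Since $J$ only shrinks, a path visits at most $|S|\cdot|I|$ different pairs. This bounds both the number of rounds and the length of the paths that a round must inspect. The definition of the elimination, read as a recursive program, then runs in polynomial space.

**Related work.** Three lines of work are relevant.

*MEMDPs.* Raskin and Sankur [10] introduced the model and solved the almost-sure problem for two environments in polynomial time. The proof in [13] translates a MEMDP into a belief-observation MDP and cuts it into local fragments. It recurses over a graph of environment sets and solves each fragment with an algorithm from [6]. Suilen, van der Vegt and Junges [12] extend this scheme to Rabin objectives.

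The simplest earlier upper bound that we know is by Chatterjee, Doyen, Raskin and Sankur [7, Sect. 3], who treat the more general parity objectives. It also underlies the almost-sure results in [4]. Recursive calls on smaller sets of environments first transform the MEMDP into a *revealed form*. A loop then alternates between an almost-sure solver for each environment and a safety solver for their union. The winning policy cycles through policies for the individual environments and is analysed using end components. Restricting to reachability shortens that last step, but leaves the recursion, the transformation and the inner loop. Our proof has one iteration in place of these three, and it invokes no MDP solver.

*POMDPs.* Fixed points over belief supports are a standard tool for partially observable MDPs [2, 6]. So is the policy that randomises over all safe actions [5]. An elimination of this kind appears for MEMDPs in [12, Sect. 5.2], with a bound polynomial in the exponentially large belief model. Our Lemma 2 is therefore known in substance, and we prove it from scratch. Hiding a clause of a quantified formula from the agent goes back to Papadimitriou and Tsitsiklis [9]. Our reduction compresses the version in [13].

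*Games.* Alur and La Torre [1] solve Büchi games in space $O(d\log n)$ on graphs with $n$ vertices whose longest simple path has length $d$. Fijalkow and Horn [8] exploit a monotonically changing set to place generalized reachability games in PSPACE. We apply the same principle, that depth matters rather than size, to the almost-sure elimination.

**Contributions.** We bound the number of elimination rounds (Lemma 3) and obtain a direct proof of PSPACE-completeness (Theorem 1). The memory bounds follow from the same constructions (Theorem 2). The theorems are known, and the contribution is the proof. Beyond elementary probability, we use only the PSPACE-hardness of quantified Boolean formulas.

## 2 Problem Statement

We write $\mathit{Dist}(X)$ for the probability distributions on $X$, $\mathit{Supp}(d)$ for the support of $d$, and $[n]$ for $\{1,\dots,n\}$.

**Definition 1 (MEMDP).** A MEMDP $\mathcal N=\langle S,A,\iota,\{p_i\}_{i\in I}\rangle$ consists of finite nonempty sets of states $S$, actions $A$ and environments $I$, an initial distribution $\iota\in\mathit{Dist}(S)$, and transition functions $p_i\colon S\times A\to\mathit{Dist}(S)$. We write $\mathcal N_i$ for the MDP with transition function $p_i$, and $p_i(s,a,s')$ for $p_i(s,a)(s')$.

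A MEMDP is *acyclic* if, in every environment, the only cycles are self-loops at absorbing states.

A *history* is any sequence $\pi=s_0a_0s_1\dots s_m$ of alternating states and actions. A *policy* $\sigma$ maps histories to $\mathit{Dist}(A)$, so it may use both memory and randomisation. The history $\pi$ is

- *possible in $\mathcal N_i$* if $p_i(s_\ell,a_\ell,s_{\ell+1})>0$ for all $\ell<m$;
- *compatible with $\sigma$* if $\sigma(s_0a_0\dots s_\ell)(a_\ell)>0$ for all $\ell<m$.

The probability that a run from $s_0$ begins with $\pi$ is the product of all these numbers. Hence:

> $(\ast)$ Starting from $s_0$, the history $\pi$ has positive probability in $\mathcal N_i$ under $\sigma$ iff it is possible in $\mathcal N_i$ and compatible with $\sigma$.

Note that compatibility does not depend on the environment.

**Definition 2 (Winning).** Fix a target set $T\subseteq S$. A policy *wins from* $\langle s,J\rangle$, where $s\in S$ and $\emptyset\ne J\subseteq I$, if from $s$ it reaches $T$ with probability one in $\mathcal N_i$ for every $i\in J$. It is *winning* if it wins from $\langle s,I\rangle$ for every $s\in\mathit{Supp}(\iota)$. We write $\mathsf{Win}$ for the set of pairs from which some policy wins.

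A policy sees the initial state, so policies for different initial states can be combined. Thus a winning policy exists iff $\mathit{Supp}(\iota)\times\{I\}\subseteq\mathsf{Win}$.

> **Decision Problem.** Given $\mathcal N$ by explicit tables, and given $T$, determine whether a winning policy exists.

*Example 1.* Take $I=\{1,2\}$, states $s,u,\mathit{goal},\mathit{sink}$, and $T=\{\mathit{goal}\}$. The last two states are absorbing. At $s$ or $u$, the guess $g_i$ leads to $\mathit{goal}$ in $\mathcal N_i$ and to $\mathit{sink}$ in the other environment. A query $q$ leaves the state unchanged, except that in $\mathcal N_1$ it moves from $s$ to $u$ with probability $1/2$. Querying at $s$ can thus confirm environment 1, but never environment 2. ∎

## 3 A Reduction to Graph Search

In this section we describe $\mathsf{Win}$ in terms of paths in a finite graph.

### 3.1 The Belief Graph

**Definition 3 (Belief graph).** The set $V$ of *nodes* consists of all pairs $\langle s,J\rangle$ with $s\in S$ and $\emptyset\neq J\subseteq I$. We call $J$ the *belief* of the node. A node $\langle s',J'\rangle$ is an *$a$-successor* of $\langle s,J\rangle$ if
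$$J'=\{j\in J\mid p_j(s,a,s')>0\}.$$
A *path* is a sequence $v_0a_0v_1\dots v_m$, with $m\ge0$, in which each $v_{\ell+1}$ is an $a_\ell$-successor of $v_\ell$.

From now on, let $L=|S|\cdot|I|$.

**Lemma 1.** *A sequence of distinct nodes, each reachable from the previous one, has at most $L$ members.*

*Proof.* The beliefs are nonempty and can only shrink along the sequence, so they take at most $|I|$ values. Each value occurs with at most $|S|$ states. □

### 3.2 Winning in the Belief Graph

**Definition 4 (Safe witnesses).** Let $W\subseteq V$.

- An action $a$ is *$W$-safe* at a node $v$ if all $a$-successors of $v$ lie in $W$. A path is $W$-safe if each of its actions is $W$-safe at the node where it is taken.
- An *$i$-witness* is a path ending in a node $\langle t,K\rangle$ with $t\in T$ and $i\in K$.

Define
$$\Phi(W)=\{\langle s,J\rangle\in V\mid \text{for every } i\in J \text{ there is a } W\text{-safe } i\text{-witness from }\langle s,J\rangle\}.$$

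The operator $\Phi$ is monotone. Deleting cycles from a path preserves its endpoints and its safety. By Lemma 1, we may therefore take the witnesses in this definition to have fewer than $L$ steps.

**Lemma 2.** *(a) $\mathsf{Win}\subseteq\Phi(\mathsf{Win})$. (b) If $W\subseteq\Phi(W)$, then $W\subseteq\mathsf{Win}$.*

*Proof.* (a) Let $\sigma$ win from $v_0=\langle s_0,J\rangle$, and let $i\in J$. Some history $s_0a_0\dots s_m$ has positive probability in $\mathcal N_i$ under $\sigma$ and first enters $T$ at $s_m$. Updating the belief along it gives an $i$-witness $v_0a_0\dots v_m$. We show that this witness is $\mathsf{Win}$-safe.

Let $\ell<m$, and let $\langle s',J'\rangle$ be an $a_\ell$-successor of $v_\ell$. The history $\rho=s_0a_0\dots s_\ell a_\ell s'$ is compatible with $\sigma$ and possible in $\mathcal N_j$ for every $j\in J'$. By $(\ast)$, it has positive probability in each such $\mathcal N_j$. Since $J'\subseteq J$, the policy $\sigma$ reaches $T$ almost surely in these environments, also when conditioned on $\rho$. None of $s_0,\dots,s_\ell$ is in $T$. So the policy $\pi\mapsto\sigma(s_0a_0\dots s_\ell a_\ell\,\pi)$ wins from $\langle s',J'\rangle$.

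(b) Let $\sigma_W$ track the current node and choose uniformly among the $W$-safe actions, or arbitrarily if there are none. Run it from $\langle s,J\rangle\in W$ in $\mathcal N_i$, where $i\in J$. The belief always contains $i$. A node of $W$ whose state is not in $T$ has a $W$-safe action, namely the first action of a $W$-safe witness. So the current node stays in $W$ until $T$ is reached.

Until then, there is always a $W$-safe $i$-witness from the current node with fewer than $L$ steps. All its beliefs contain $i$, so its steps are possible in $\mathcal N_i$. The run therefore follows it with probability at least $\varepsilon=(\delta/|A|)^L$, where $\delta$ is the least positive transition probability in $\mathcal N$. Hence the probability of avoiding $T$ for $kL$ steps is at most $(1-\varepsilon)^k$, which tends to zero. □

## 4 Computational Complexity

**Theorem 1.** *The decision problem is PSPACE-complete. It is PSPACE-hard already for acyclic MEMDPs with two actions.*

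Lemma 4 gives membership and Lemma 5 gives hardness. Section 4.3 treats the size of winning policies.

### 4.1 Membership in PSPACE

**Few rounds suffice.** Put $W_0=V$ and $W_{k+1}=\Phi(W_k)$. By monotonicity, $W_0\supseteq W_1\supseteq\cdots$. We say that *round $k$ removes* the nodes of $W_{k-1}\setminus W_k$.

*Example 2.* In Example 1, round 1 removes exactly the nodes with state $\mathit{sink}$. After that, $q$ is the only safe action at $\langle s,\{1,2\}\rangle$. There is still a safe 1-witness, through $\langle u,\{1\}\rangle$, but no safe 2-witness. So round 2 removes $\langle s,\{1,2\}\rangle$. ∎

**Lemma 3.** $\mathsf{Win}=W_L$.

*Proof.* Lemma 2(a) and monotonicity give $\mathsf{Win}\subseteq W_k$ for all $k$, by induction. For the converse, by Lemma 2(b), it suffices to show that round $L+1$ removes nothing.

Suppose that round $k+1$ removes $v$, where $k\ge1$. Since $v\notin\Phi(W_k)$, there is an $i$ in the belief of $v$ such that no $i$-witness from $v$ is $W_k$-safe. Since $v\in W_k=\Phi(W_{k-1})$, some $i$-witness from $v$ is $W_{k-1}$-safe. One of its actions thus has a successor in $W_{k-1}\setminus W_k$. So $v$ can reach a node removed in round $k$.

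A node removed in round $L+1$ would therefore start a sequence of nodes removed in rounds $L+1,L,\dots,1$, each reachable from the previous one. These $L+1$ nodes are distinct, contradicting Lemma 1. □

**The algorithm.** We read the definition of $W_k$ as a program.

> **Algorithm 1.** $\mathrm{Survives}(v,k)$ returns true if $k=0$. Otherwise it returns true iff
>
> - for every $i$ in the belief of $v$,
> - there is an $i$-witness $v=v_0a_0\dots v_m$ with $m<L$, such that
> - $\mathrm{Survives}(u,k-1)$ is true for every $\ell<m$ and every $a_\ell$-successor $u$ of $v_\ell$.
>
> Accept iff $\mathrm{Survives}(\langle s,I\rangle,L)$ is true for all $s\in\mathit{Supp}(\iota)$.

**Lemma 4.** *Algorithm 1 solves the decision problem in polynomial space.*

*Proof.* By induction on $k$, $\mathrm{Survives}(v,k)$ is true iff $v\in W_k$. Correctness follows from Lemma 3.

Evaluate the quantifiers by exhaustive search, reusing space. A call stores $k$, $i$, $\ell$, $u$, and one candidate sequence of at most $L$ nodes with their actions. Testing whether the candidate is a witness, and listing successors, takes polynomial time using the input tables. At most $L+1$ calls are active at once. □

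### 4.2 PSPACE-Hardness

**Lemma 5.** *The decision problem is PSPACE-hard for acyclic MEMDPs with two actions.*

*Proof.* It is PSPACE-hard to decide the truth of a formula
$$\Psi=\forall y_1\exists x_1\dots\forall y_n\exists x_n\ \bigwedge_{i\in I}C_i,$$
where $n\geq1$, $I\ne\emptyset$, and each $C_i$ is a disjunction of literals [11]. (Unused variables bring any quantifier prefix into this shape.) The formula is true iff there are functions $f_k\colon\{0,1\}^k\to\{0,1\}$ such that, for every $b\in\{0,1\}^n$, setting $y_k=b_k$ and $x_k=f_k(b_1,\dots,b_k)$ for all $k$ satisfies every clause.

We use one environment per clause and the actions $0$ and $1$. The states are the pairs $(k,b)\in[n]\times\{0,1\}$ and two absorbing states, $\mathit{goal}$ and $\mathit{sink}$. The target set is $\{\mathit{goal}\}$, and $\iota$ is uniform on $(1,0)$ and $(1,1)$. In $\mathcal N_i$, action $c$ at $(k,b)$ leads

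- to $\mathit{goal}$, if $y_k=b$ or $x_k=c$ makes a literal of $C_i$ true;
- otherwise, uniformly to $(k+1,0)$ and $(k+1,1)$ if $k<n$, and to $\mathit{sink}$ if $k=n$.

This MEMDP is acyclic and can be built in polynomial time. For an assignment $\alpha$ with $y_k=b_k$ and $x_k=c_k$, let
$$\pi_\alpha=(1,b_1)\,c_1\,(2,b_2)\,c_2\dots(n,b_n)\,c_n\,\mathit{sink}.$$
A run misses the target iff it begins with some $\pi_\alpha$. Moreover, $\pi_\alpha$ is possible in $\mathcal N_i$ iff $\alpha$ falsifies $C_i$. By $(\ast)$:

> $(\dagger)$ A policy $\sigma$ is winning iff every $\alpha$ for which $\pi_\alpha$ is compatible with $\sigma$ satisfies all clauses.

If $\Psi$ is true, the policy that plays $f_k(b_1,\dots,b_k)$ after $(1,b_1)c_1\dots(k,b_k)$ is winning by $(\dagger)$.

Conversely, let $\sigma$ be winning. Define $f_k(b_1,\dots,b_k)$ recursively as the least action in the support of $\sigma\big((1,b_1)c_1\dots(k,b_k)\big)$, where $c_\ell=f_\ell(b_1,\dots,b_\ell)$ for $\ell<k$. Every assignment produced by these functions gives a history compatible with $\sigma$. By $(\dagger)$, it satisfies all clauses, so $\Psi$ is true. □

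### 4.3 Memory of Winning Policies

A *finite-state controller* has a finite set $Q$ of memory states, an initial memory state, an update function $Q\times S\times A\times S\to Q$, and an action function $Q\times S\to\mathit{Dist}(A)$. It defines a policy by updating its memory after each transition and choosing actions from its memory and the current state.

**Theorem 2.** *If a MEMDP has a winning policy, it has a winning controller with at most $2^{|I|}$ memory states. For every $n\ge1$, some acyclic MEMDP with $2n$ environments, $4n+2$ states and two actions has a winning policy, but no winning controller with fewer than $2^n$ memory states.*

*Proof.* For the upper bound, take the policy $\sigma_{\mathsf{Win}}$ from the proof of Lemma 2(b). It stores only the belief.

For the lower bound, apply the construction of Lemma 5 to the true formula
$$\forall y_1\exists x_1\dots\forall y_{2n}\exists x_{2n}\ \bigwedge_{k\in[n]}(\neg y_k\vee x_{n+k})\wedge(y_k\vee\neg x_{n+k}),$$
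whose clauses say that $x_{n+k}=y_k$. Consider a controller with fewer than $2^n$ memory states. For each $b\in\{0,1\}^n$, choose a history
$$(1,b_1)\,c_1\dots(n,b_n)\,c_n\,(n+1,0)$$
compatible with it. Two of these histories, for some $b\ne b'$, lead to the same memory state. A common suffix therefore extends them to compatible histories $\pi_\alpha$ and $\pi_{\alpha'}$.

The assignments $\alpha$ and $\alpha'$ agree on $x_{n+1},\dots,x_{2n}$ but differ on some $y_k$ with $k\le n$. One of them falsifies a clause. By $(\dagger)$, the controller is not winning. □

## 5 Conclusion

For a single environment, the sets $W_k$ are essentially the textbook computation of almost-sure reachability in an MDP [3]. The same computation on the belief graph handles any finite number of environments, and Lemma 1 keeps both its rounds and its witnesses polynomially bounded. Algorithm 1 is meant to establish the space bound and makes no attempt to save time. We have treated reachability only; Rabin and parity objectives are covered in [12] and [7].

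## References

1. R. Alur, S. La Torre. Deterministic generators and games for LTL fragments. *ACM Trans. Comput. Log.* 5(1), 2004.
2. C. Baier, M. Größer, N. Bertrand. Probabilistic ω-automata. *J. ACM* 59(1), 2012.
3. C. Baier, J.-P. Katoen. *Principles of Model Checking.* MIT Press, 2008.
4. B. Bordais, J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938, 2026.
5. K. Chatterjee, M. Chmelík, R. Gupta, A. Kanodia. Optimal cost almost-sure reachability in POMDPs. *Artif. Intell.* 234, 2016.
6. K. Chatterjee, M. Chmelík, M. Tracol. What is decidable about partially observable Markov decision processes with ω-regular objectives. *J. Comput. Syst. Sci.* 82(5), 2016.
7. K. Chatterjee, L. Doyen, J.-F. Raskin, O. Sankur. The value problem for multiple-environment MDPs with parity objective. *ICALP*, 2025. arXiv:2504.15960.
8. N. Fijalkow, F. Horn. The surprizing complexity of generalized reachability games. arXiv:1010.2420, 2010.
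9. C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.* 12(3), 1987.
10. J.-F. Raskin, O. Sankur. Multiple-environment Markov decision processes. *FSTTCS*, 2014. arXiv:1405.4733.
11. L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
12. M. Suilen, M. van der Vegt, S. Junges. A PSPACE algorithm for almost-sure Rabin objectives in multi-environment MDPs. *CONCUR*, 2024. arXiv:2407.07006.
13. M. van der Vegt, N. Jansen, S. Junges. Robust almost-sure reachability in multi-environment MDPs. *TACAS*, 2023. arXiv:2301.11296.
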